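# The DFP method under an angle-scaled Wolfe line search: global convergence and a square-root law for the initial matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** Maiza, Ziadi, Saleh and Almaymuni multiplied both strong Wolfe constants by $\|g_k\|^2/\|d_k\|^2$ and suggested that this line search could serve other descent methods. We test the suggestion on the Davidon–Fletcher–Powell (DFP) method, which can fail on strongly convex functions under the ordinary Wolfe conditions. The direction is normalized so that the factor equals the squared cosine of the descent angle. We prove that the unmodified DFP update then converges, in every dimension, on every strongly convex function with Lipschitz gradient. If the initial matrix has its eigenvalues in $[1,\lambda]$, any fixed relative accuracy is reached in $O(\sqrt\lambda\,\ln^{5/2}\lambda)$ iterations. The constant depends on the accuracy, the dimension, the convexity and Lipschitz constants, and the line search parameters. A quadratic example shows that $\sqrt\lambda$ cannot be lowered. If the Hessian is Hölder continuous near the minimizer, the Armijo constant is below $1/2$, and unit steps are taken whenever admissible, the convergence is superlinear.

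**Keywords:** DFP method; inexact line search; global convergence; iteration complexity; superlinear convergence

## 1. Introduction

This work concerns the problem
$$f^*=\min_{x\in\mathbb R^n}f(x),\qquad n\ge2, \tag{P}$$
where $f$ is strongly convex and its gradient $g$ is Lipschitz continuous. From a point $x_0$ and a matrix $B_0\succ0$, the DFP method generates
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-H_kg_k,\qquad H_k=B_k^{-1}, \tag{1.1}$$
$$B_{k+1}=V_k^TB_kV_k+\frac{y_ky_k^T}{s_k^Ty_k},\qquad V_k=I-\frac{s_ky_k^T}{s_k^Ty_k}, \tag{1.2}$$
where $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Powell [2] proved convergence for exact line searches. Byrd, Nocedal and Yuan [3] treated Wolfe searches for the restricted Broyden class, with DFP excluded. For DFP itself, Lenard [4] and Pu [5] imposed further conditions on the line search, and Yuan [6] imposed conditions on the generated sequence. Recently, Liu et al. [7] showed that DFP can fail for every pair of strong Wolfe constants, even with a Hölder continuous Hessian. They also proved convergence for $n=2$ when the Hessian is locally Lipschitz.

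DFP is also slow to correct a poor initial matrix. Powell [8] showed that, with unit steps on a quadratic, an eigenvalue $\lambda$ of $B_0$ can cost on the order of $\lambda$ iterations. Even for BFGS with exact searches, the global bounds of Jin, Jiang and Mokhtari [9] have an initial phase governed by $\operatorname{tr}B_0$.

For their conjugate gradient method, Maiza et al. [1] introduced the conditions
$$f(x_{k+1})-f(x_k)\le\delta\frac{\|g_k\|^2}{\|d_k\|^2}\,g_k^Ts_k,\qquad |g_{k+1}^Ts_k|\le-\sigma\frac{\|g_k\|^2}{\|d_k\|^2}\,g_k^Ts_k. \tag{1.3}$$
For their directions, this search becomes very accurate only when $d_k$ is nearly orthogonal to $g_k$. That is the geometry of the example in [7]. We therefore ask whether (1.3) repairs DFP, and what a poor initial matrix then costs.

With the normalization of Section 2.1, the answer is that DFP always converges on (P). At fixed dimension, problem constants and accuracy, Powell's $\lambda$ becomes $\sqrt\lambda$, up to a logarithmic factor. The tolerance follows no prescribed schedule and need not tend to zero.

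The trace identities we start from go back to [2], and $1/\hat b_k$ below is the quantity $Q_{k+1}$ of [7]. We add two ingredients: an induction on rank that controls the part of $B_k$ that is absent when $n=2$, and an approximate conjugacy of long blocks of steps.

Section 2 states the algorithm. Section 3 proves convergence and the upper bounds. Section 4 gives the lower bound, and Section 5 concludes.

## 2. The DFP algorithm with the scaled line search

### 2.1. The line search and the corresponding algorithm

The factor in (1.3) depends on the length of the direction. The directions of [1] satisfy $g_k^Td_k=-\|g_k\|^2$ up to constant factors, so we apply (1.3) to the multiple of the DFP direction that satisfies this equation. The factor is then $c_k^2$, where
$$c_k=\frac{-g_k^Td_k}{\|g_k\|\,\|d_k\|}\in(0,1].$$
More generally, for $0<\delta<\sigma<1$ and $\nu\ge2$, we require
$$f(x_{k+1})-f(x_k)\le\delta c_k^\nu\,g_k^Ts_k, \tag{2.1}$$
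$$|g_{k+1}^Ts_k|\le-\sigma c_k^\nu\,g_k^Ts_k. \tag{2.2}$$
The search of [1] is the case $\nu=2$. Since $0<\delta c_k^\nu<\sigma c_k^\nu<1$, these are strong Wolfe conditions at each iteration. Hence an admissible steplength exists, and $B_{k+1}\succ0$.

**Algorithm 1**

- **Step 0.** Choose $x_0$, $B_0\succ0$, $\delta$, $\sigma$ and $\nu$. Set $k=0$.
- **Step 1.** Stop if $g_k=0$. Otherwise compute $x_{k+1}$ by (1.1), with any $\alpha_k>0$ satisfying (2.1) and (2.2).
- **Step 2.** Compute $B_{k+1}$ by (1.2), increase $k$, and return to Step 1.

### 2.2. The structure of the update

Put
$$\eta_k=\frac{g_{k+1}^Ts_k}{g_k^Ts_k},\quad u_k=\frac{y_k}{\sqrt{s_k^Ty_k}},\quad e_k=\frac{\eta_k\sqrt{s_k^Ty_k}}{1-\eta_k},\quad h_k=\frac{\|H_ky_k\|^2}{y_k^TH_ky_k},$$
$$\hat g_k=g_k+\frac{y_k}{1-\eta_k}=g_{k+1}+e_ku_k.$$
The inverse form of (1.2) gives
$$\operatorname{tr}H_{k+1}=\operatorname{tr}H_k-h_k+\|s_k\|^2/s_k^Ty_k. \tag{2.3}$$
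When $\hat g_k\ne0$, define
$$b_k=\frac1{g_k^TH_kg_k},\quad m_k=\frac1{\hat g_k^TH_k\hat g_k},\quad \hat b_k=b_k+m_k,\quad \mu_k=\frac{e_k^2\hat b_k^2}{1+e_k^2\hat b_k},$$
$$R_k=B_k-b_kg_kg_k^T,\qquad P_k=R_k-m_k\hat g_k\hat g_k^T,\qquad w_k=\frac{u_k+e_k\hat b_k\hat g_k}{(1+e_k^2\hat b_k)^{1/2}}.$$

**Lemma 2.1.** *Let $\hat g_k$ and $g_{k+1}$ be nonzero. Then $R_k$ and $P_k$ are positive semidefinite of ranks $n-1$ and $n-2$, we have $R_ks_k=P_ks_k=P_kd_{k+1}=0$, and*
$$B_{k+1}=R_k+b_k\hat g_k\hat g_k^T+u_ku_k^T=P_k+\hat b_k\hat g_k\hat g_k^T+u_ku_k^T, \tag{2.4}$$
$$R_{k+1}=P_k+w_kw_k^T,\qquad b_{k+1}=b_k+m_k-\mu_k, \tag{2.5}$$
$$(1-\eta_k)^2\le h_km_k\|y_k\|^2. \tag{2.6}$$

*Proof.* Since $\hat g_k^Ts_k=0$, the vectors $g_k$ and $\hat g_k$ are $H_k$-orthogonal. This gives the semidefiniteness, the ranks and $R_ks_k=P_ks_k=0$. Equation (2.4) follows from $V_k^TR_kV_k=R_k$ and $V_k^Tg_k=\hat g_k$.

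By (2.4), $B_{k+1}$ maps the plane $\ker P_k$ onto $\operatorname{span}\{\hat g_k,u_k\}$, which contains $g_{k+1}$. Hence $P_kd_{k+1}=0$, $\hat b_k\hat g_k^Td_{k+1}=-1$ and $u_k^Td_{k+1}=e_k$. Thus $1/b_{k+1}=1/\hat b_k+e_k^2$, and expanding $R_{k+1}$ yields (2.5).

Finally, $h_k\|y_k\|^2\ge y_k^TH_ky_k=(1-\eta_k)^2(1/m_k+1/b_k)$. □

## 3. The convergence analysis

**Assumption 3.1.** *The function $f$ is $\gamma$-strongly convex, and $g$ is $L$-Lipschitz continuous on $\mathbb R^n$.*

We take $x^*=0$ and $f^*=0$ in the proofs. The symbols $\lesssim$, $\asymp$ and $C$ involve constants depending only on $n,\gamma,L,\delta,\sigma,\nu$.

Strong convexity and (2.1)–(2.2) give $(1+\sigma/\delta)(f(x_k)-f(x_{k+1}))\ge\gamma\|s_k\|^2/2$. Together with $s_k^Ty_k=(1-\eta_k)c_k\|g_k\|\|s_k\|$, this yields
$$|\eta_k|\le\sigma,\quad|\eta_k|\lesssim c_k^\nu,\quad\|s_k\|\asymp\|y_k\|\asymp c_k\|g_k\|,\quad f(x_k)-f(x_{k+1})\asymp c_k^2f(x_k). \tag{3.1}$$
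The estimates below use the line search only through (3.1).

Replacing $f(x)$ by $f(tx)/t^2$ preserves $\gamma$, $L$, $B_k$ and $c_k$. We may therefore work on
$$\Sigma=\{x:\tfrac12\le f(x)\le1\},$$
where $\|g\|\asymp1$. For steps with both ends in $\Sigma$ and $\hat g_k\neq0$,
$$\|u_k\|\asymp1,\qquad|e_k|\lesssim c_k^{1+\nu},\qquad h_km_kc_k^2\gtrsim1. \tag{3.2}$$

### 3.1. An estimate for matrices of constant rank

This subsection does not involve the algorithm. For $x\in\Sigma$, put $q=g(x)/\|g(x)\|$ and $\Pi=I-qq^T$.

A *state* of rank $r$ is a pair $(x,P)$, with $x\in\Sigma$ and $P\succeq0$ of rank $r$, whose *radius*
$$\rho=\Big(f(x)-\min_{x+\ker P}f\Big)^{1/2}\le1$$
is positive. For $r\ge1$, write $P=ZZ^T$ with $Z\in\mathbb R^{n\times r}$. We call the vectors $p=Za$ with $\|a\|=1$ the *columns* of $P$. For each column, $P-pp^T$ is positive semidefinite of rank $r-1$.

Assumption 3.1, applied on $x+\ker P$, gives
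$$\min_p\frac{\|\Pi p\|}{\|p\|}=\operatorname{dist}(q,\operatorname{range}P)\asymp\rho. \tag{3.3}$$
A column attaining this minimum is called *normal*. Put
$$\ell=\min_p\|\Pi p\|^2,\qquad D=\frac\ell\rho,\qquad\psi=\max_p\frac{\|p\|^3}{\|\Pi p\|},\qquad G=\Pi+\rho qq^T.$$
Thus $\ell$ is the $r$th largest eigenvalue of $\Pi P\Pi$, and $D\lesssim\operatorname{tr}P$ by (3.3). For $r=0$, put $\psi=0$.

A *chain* is a finite sequence of states of equal rank, linked by moves of two kinds.

- A *slide* $(x,P)\to(x',P)$ satisfies $P(x'-x)=0$ and $0\le f(x)-f(x')\le\rho^2/2$.
- A *jump* $(x,P)\to(x,P')$, with $E=P'-P$, has *cost* $\|\Pi Eq\|+\|\Pi E\Pi\|/\min(\rho,\rho')$.

We write $Y$ for the total cost of a chain, and put
$$S=\sum_{\text{slides}}\psi(x,P)\,\big(f(x)-f(x')\big).$$

**Lemma 3.1.** *Let $r\ge1$.*

*(i) In a slide, $\|x'-x\|\lesssim\rho$, $\rho'\asymp\rho$, and $\|\Pi'p\|\asymp\|\Pi p\|$ for all columns. Hence $D'\asymp D$.*

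*(ii) There is a constant $\kappa_0>0$ such that a jump of cost $Y\le\kappa_0D$ has $\rho'\asymp\rho$ and $\ell'\asymp\ell$. Moreover, for each factor $Z$ of $P$, there is a factor $Z'$ of $P'$ with $\|G(Z'-Z)\|\lesssim\sqrt\ell\,Y/D$.*

*(iii) Every jump satisfies $D'\lesssim D+Y$.*

*Proof.* (i) Both points lie within $O(\rho)$ of the minimizer of $f$ on $x+\ker P$. Thus $\|\Pi'-\Pi\|\lesssim\rho$, and (3.3) applies at both points.

(ii) The smallest singular value of $U=GZ$ is at least $\sqrt\ell$. Write $GEG=\zeta qq^T+E_1$, where $\|E_1\|\lesssim\rho Y=\ell Y/D$. By (3.3), $|q^TUa|\lesssim\|\Pi Ua\|$ for all $a$. So there is a unit vector $z$ with $U^Tz=0$ and $q^Tz\gtrsim1$. From $z^TGP'Gz\ge0$ we get $\zeta\ge-C\|E_1\|$.

If $\zeta>0$, projecting by $\Pi$ and onto $z$ shows that
$$\|Ua+t\sqrt\zeta\,q\|\gtrsim\sqrt\ell\,\|a\|+\sqrt\zeta\,|t|.$$
The $(r+1)$th eigenvalue of $UU^T+\zeta qq^T$ is therefore $\gtrsim\min(\ell,\zeta)$. It is at most $\|E_1\|$, because $P'$ has rank $r$. For small $\kappa_0$, it follows that $\|GEG\|\lesssim\ell Y/D$.

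We now use [10, Lemma 5.4]: if $U,U'\in\mathbb R^{n\times r}$ and $U$ has smallest singular value $\sigma_r(U)>0$, then
$$\min_{O^TO=I}\|U'O-U\|_F^2\le\frac{\|U'U'^T-UU^T\|_F^2}{2(\sqrt2-1)\sigma_r(U)^2}.$$
This supplies $Z'$. In particular, $\|G(Z'-Z)a\|\le C\kappa_0\|\Pi Za\|$. Hence $\|\Pi Z'a\|\asymp\|\Pi Za\|$ and $\max_a\rho\|Z'a\|/\|\Pi Z'a\|\asymp1$. These give $\ell'\asymp\ell$ and, by (3.3), $\rho'\asymp\rho$.

(iii) Either $Y>\kappa_0D'$, or (ii) applies to the reversed jump. □

**Lemma 3.2.** *For each $A\ge2$, there is $\kappa(A)>0$ with the following property. Let a chain $(x_i,P_i)$ of positive rank satisfy $\rho_i\ge\rho_0/A$ for all $i$, and $Y\le\kappa(A)D_0$. Then there are factors $Z_i$, unchanged by slides, such that the following hold with constants independent of $A$.*

*(a) $\|x_i-x_0\|\lesssim\rho_0$, $\ f(x_0)-f(x_i)\lesssim\rho_0^2$, $\ \rho_i\lesssim\rho_0$, and $\|G_0v\|\asymp\|\Pi_iv\|+\rho_0\|v\|$ for all $v$.*

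*(b) $A^{-1}\|\Pi_0Z_0a\|\lesssim\|\Pi_iZ_ia\|\lesssim\|\Pi_0Z_0a\|$ for all $a$.*

*(c) A jump of cost $Y_i$ has $\|G_0(Z_{i+1}-Z_i)\|\lesssim A^3\sqrt{\ell_0}\,Y_i/D_0$.*

*(d) $D_i\lesssim\min\{(\rho_0/\rho_i)D_0,\ (\rho_i/\rho_0)(D_0+S)\}$.*

*Proof.* Fix a small constant $\epsilon_0$, independent of $A$. We prove (a)–(c) by induction, together with
$$\|G_0(Z_i-Z_0)\|\le\epsilon_0\sqrt{\ell_0},\qquad\|Z_i^T(x_i-x_0)\|\le\epsilon_0\rho_0\sqrt{\ell_0}. \tag{3.4}$$

Assume (3.4) at $i$. Let $Z_0a$ be normal, so that $\sqrt{\ell_0}\lesssim\rho_0\|Z_0a\|$. Then $\|Z_ia\|\asymp\|Z_0a\|$, and the direction of $Z_ia$ is within $O(\rho_0)$ of $\pm q_0$. Strong convexity and $f(x_i)\le f(x_0)$ give
$$\|x_i-x_0\|^2\lesssim|q_0^T(x_i-x_0)|\lesssim\rho_0\|x_i-x_0\|+\rho_0^2.$$
Thus $\|G_0^{-1}(x_i-x_0)\|\lesssim\rho_0$ and $\|\Pi_i-\Pi_0\|\lesssim\rho_0$, and (a) follows. By (3.3) and (3.4),
$$\|\Pi_0Z_0a\|\asymp\|G_0Z_ia\|\asymp\|\Pi_iZ_ia\|+\rho_0\|Z_ia\|$$
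for every $a$. Applying (3.3) at state $i$ gives (b), and hence $D_i\gtrsim D_0/A^2$.

A slide changes neither quantity in (3.4). For a jump, Lemma 3.1(ii) and $\|G_0v\|\lesssim A\|G_iv\|$ give (c). The jump changes $Z^T(x-x_0)$ by at most $C\rho_0\|G_0(Z_{i+1}-Z_i)\|$. Summing over the jumps proves (3.4) at $i+1$, provided $A^3\kappa(A)$ is small.

The first bound in (d) follows from (b). It implies the second unless $\rho_i/\rho_0$ is below a small constant, which we now assume. Let $v=Z_ia$ be normal at state $i$. Then $\sqrt{\ell_0}\lesssim\|G_0v\|\lesssim\rho_0\|v\|$. By (3.4), for every $j\le i$ we have $\|Z_ja\|\asymp\|v\|$ and $\|\Pi_jZ_ja\|\lesssim\rho_0\|v\|$. Hence
$$\psi_j\gtrsim\|v\|^2/\rho_0\gtrsim\ell_i/(\rho_i^2\rho_0).$$

Let $\bar x$ minimize $f$ on $x_0+\ker P_0$. Since $\|G_0^{-1}(\bar x-x_0)\|\lesssim\rho_0$, (3.4) gives $|v^T(x_i-\bar x)|\lesssim\epsilon_0\rho_0^2\|v\|$. The direction of $v$ is within $O(\rho_i)$ of $\pm q_i$, so
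$$f(x_i)-f(\bar x)\le g(x_i)^T(x_i-\bar x)\le C(\rho_i\rho_0+\epsilon_0\rho_0^2)\le\rho_0^2/2.$$
Therefore $f(x_0)-f(x_i)\ge\rho_0^2/2$, and $S\gtrsim\rho_0\ell_i/\rho_i^2=(\rho_0/\rho_i)D_i$. □

**Lemma 3.3.** *Let $\varphi$ be $\omega$-Lipschitz on $\Sigma$, with $\omega>0$. For a chain with initial matrix $P_{\rm in}$, put $\Gamma=\sum_{\text{slides}}\operatorname{tr}P\,(\varphi(x')-\varphi(x))$. Then*
$$|\Gamma|/\omega+S\lesssim Y+\operatorname{tr}P_{\rm in}.$$

*Proof.* We use induction on the rank $r$. The case $r=0$ is trivial.

*Step 1: removal of one column.* Cut the chain, from its beginning, into maximal *segments* satisfying the hypotheses of Lemma 3.2 with $A=2$. The move leaving a segment is its *exit*. Within a segment, $\rho$, $\ell$ and $D$ are comparable to their initial values $\rho_0,\ell_0,D_0$. Let $W$ be the sum of $D_0$ over all segments.

In each segment, choose a unit vector $a$ with $\|\Pi_0Z_0a\|^2=\ell_0$. Put $p_i=Z_ia$ and $\tilde P_i=P_i-p_ip_i^T$. Then
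$$\|\Pi_ip_i\|^2\asymp\ell_0,\qquad\|p_i\|^2\lesssim\ell_0/\rho_0^2.$$
If the exit is a slide, keep the old column during the slide, and then change columns by a jump. Removing a column cannot decrease the radius, so we obtain a chain of rank $r-1$. We claim that
$$\tilde Y\lesssim Y+W,\qquad|\Gamma-\tilde\Gamma|\lesssim\omega W,\qquad S\lesssim\tilde S+W. \tag{3.5}$$

By Lemma 3.2(a) and (c), a jump of cost $Y_i$ inside a segment becomes a jump of cost $O(Y_i)$. At an exit of cost $Y_i$ (zero for a slide), changing columns adds at most
$$C(\ell+\ell')/\min(\rho,\rho')\lesssim D+D'+Y_i.$$
Here we used Weyl's inequality $|\ell-\ell'|\le\|\Pi E\Pi\|$. This proves the first bound.

A segment and its exit contribute $\sum\|p_i\|^2(\varphi(x_{i+1})-\varphi(x_i))$ to $\Gamma-\tilde\Gamma$. Here $\varphi$ oscillates by $O(\omega\rho_0)$. The maximum and the total variation of $\|p_i\|^2$ are $O(\ell_0/\rho_0^2)$, by Lemma 3.2(c). Summation by parts bounds the contribution by $C\omega D_0$, which proves the second bound.

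For the third, let $p$ be the removed column. Write any column of $P$ as $v=tp+\tilde v$, where $|t|\le1$ and $\tilde v$ is $\sqrt{1-t^2}$ times a column of $\tilde P$ (zero if $r=1$). If $\|v\|\le2\|p\|$, then $\|v\|^3/\|\Pi v\|\lesssim\ell/\rho^3$. Otherwise $\|\tilde v\|\ge\|v\|/2$ and $\|\Pi\tilde v\|\lesssim\|\Pi v\|$. Hence $\psi\lesssim\tilde\psi+\ell/\rho^3$. Since $f$ falls by $O(\rho_0^2)$ over a segment and its exit, (3.5) follows.

The induction hypothesis now gives
$$|\Gamma|/\omega+S\lesssim Y+\operatorname{tr}P_{\rm in}+W. \tag{3.6}$$

*Step 2: the bound on $W$.* Fix a large integer $J$, and then a small $\kappa'>0$ depending on $J$. Call a segment *costly* if its cost, including its exit, exceeds $\kappa'D_0$. After any other segment, the next initial radius is below $\rho_0/2$. By Lemma 3.1, the next initial values of $\rho$ and $D$ are also comparable to $\rho_0$ and $D_0$. Thus, for small $\kappa'$, Lemma 3.2 applies with some $A=A(J)$ across up to $J$ consecutive non-costly segments and their exits.

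Form consecutive groups of segments, ending each group at its first costly segment or after $J$ segments. Let $D^{(j)}$ be the initial value of $D$ in group $j$, and let $Y^{(j)},S^{(j)}$ be its shares of $Y,S$.

Taking the geometric mean of the bounds in Lemma 3.2(d) shows that each segment of the group has
$$D_0\lesssim\big(D^{(j)}(D^{(j)}+S^{(j)})\big)^{1/2}.$$
If the group ends with a costly segment, Lemma 3.1 gives $D^{(j+1)}\le C_JY^{(j)}$. Otherwise Lemma 3.2(d) gives $D^{(j+1)}\le C2^{-J}(D^{(j)}+S^{(j)})$, with $C$ independent of $J$.

For large $J$, the sum $X=\sum_jD^{(j)}$ therefore satisfies $X\le C_J(Y+\operatorname{tr}P_{\rm in})+C2^{-J}S$. Consequently,
$$W\le CJ\big(X+\sqrt{XS}\big)\le C_J(Y+\operatorname{tr}P_{\rm in})+CJ2^{-J/2}S.$$
For large $J$, the last term is absorbed by the left side of (3.6). □

### 3.2. The growth of the matrices

Put
$$\Theta_k=\operatorname{tr}B_k+(\operatorname{tr}H_k)^{3/2}\ge2,\qquad\varphi=f/\|g\|^2.$$
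On $\Sigma$ we have $\varphi\asymp1$, and $\varphi$ has a Lipschitz constant $\omega\lesssim1$.

A *run* is a string of consecutive iterates, renumbered $x_0,\dots,x_N$, with $f(x_N)\ge(1-\tau)f(x_0)$. We rescale each run so that $f(x_0)=1$.

**Lemma 3.4.** *There is a constant $\tau\in(0,1/2)$ such that every run satisfies $\max_k\Theta_k\lesssim\Theta_0$, $\ N\lesssim\Theta_0^{2/3}$, and*
$$\varphi(x_N)\operatorname{tr}B_N\le\varphi(x_0)\operatorname{tr}B_0+C\big(\omega\Theta_0+\Theta_0^{2/3}\big). \tag{3.7}$$

*Proof.* Let $\Lambda=\max_k\Theta_k$. By (3.1), $\sum c_k^2\lesssim\tau$. For small $\tau$ we have $\|\hat g_k\|\asymp1$, so $b_k,m_k,\hat b_k\lesssim\Lambda$. We also have
$$\varphi(x_{k+1})\|\hat g_k\|^2\le f(x_{k+1})+Cc_k^3\le f(x_k).$$
Taking traces in (2.4) therefore gives
$$\varphi(x_{k+1})\operatorname{tr}B_{k+1}-\varphi(x_k)\operatorname{tr}B_k\le\operatorname{tr}R_k\,\big(\varphi(x_{k+1})-\varphi(x_k)\big)+C. \tag{3.8}$$

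*Step 1: a chain of rank $n-2$.* For $1\le k<N$, put
$$\chi_k=1+e_{k-1}^2\hat b_{k-1},\qquad t_k=\min\{c_k,\ \sqrt{\chi_k/m_k}+|e_k|\}.$$
Choose $z_k\in[x_k,x_{k+1}]$ with
$$f(z_k)-f(x_{k+1})=(t_k/c_k)^2\big(f(x_k)-f(x_{k+1})\big)\asymp t_k^2.$$
Since $|g_{k+1}^Ts_k|/\|s_k\|\lesssim|e_k|\lesssim t_k$, strong convexity gives $\|z_k-x_{k+1}\|\lesssim t_k$.

Jump from $P_{k-1}$ to $P_k$ at $z_k$. Both radii are $\gtrsim t_k$, because both matrices annihilate $s_k$. Then move with $P_k$ from $z_k$ to $z_{k+1}$. By Lemma 2.1, inserting finitely many points turns this move into slides.

The jump is $E=ww^T-vv^T$, where $w=w_{k-1}$ and $v=\sqrt{m_k}\,\hat g_k$. The vector $w$ equals $\sqrt{\chi_k}\,u_{k-1}$ plus a multiple of $g_k$, and it is orthogonal to $s_k$. Thus, with $\Pi$ taken at $z_k$,
$$\|w\|\lesssim\sqrt{\chi_k}/c_k,\qquad\|\Pi w\|\lesssim\sqrt{\chi_k},\qquad\|\Pi v\|\lesssim\sqrt{m_k}\,t_k.$$
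The cost of the jump is $O(Y_k)$, where $Y_k=\chi_k/t_k+m_kt_k$.

Split the difference of $\varphi$ in (3.8) at $z_k$. Use $R_k=P_{k-1}+ww^T$ on the first part and $R_k=P_k+vv^T$ on the second. The terms containing $w$ and $v$ are $O(\omega Y_k)$. The others sum to $\Gamma$, apart from end terms of size $O(\omega\sqrt\tau\Lambda)$. Lemma 3.3 gives
$$\varphi(x_N)\operatorname{tr}B_N-\varphi(x_0)\operatorname{tr}B_0\lesssim\omega\Big(\operatorname{tr}B_0+\sqrt\tau\Lambda+\sum Y_k\Big)+N. \tag{3.9}$$

*Step 2: the cost of one jump.* We claim that
$$Y_k\lesssim(|e_{k-1}|+|e_k|)\Lambda+\sqrt{(1+h_k)(m_k+\mu_{k-1})}. \tag{3.10}$$
Indeed, $Y_k\lesssim\chi_k/c_k+\sqrt{\chi_km_k}+m_k|e_k|$, and $\sqrt{\chi_km_k}\lesssim\sqrt{m_k}+|e_{k-1}|\Lambda$. If $\chi_k\le2$, the term $\chi_k/c_k$ is bounded by (3.2).

If $\chi_k>2$, then $\mu_{k-1}\ge\hat b_{k-1}/2$. Since $\chi_k=\hat b_{k-1}/b_k$, we have $\chi_k/c_k\asymp\hat b_{k-1}\|d_k\|$. Moreover,
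$$d_k=-H_k\hat g_{k-1}+e_{k-1}H_ku_{k-1}.$$
Here $\|H_ku_{k-1}\|\lesssim1$ by the secant equation, and $\hat g_{k-1}^TH_k\hat g_{k-1}\le1/\hat b_{k-1}$ by (2.4). The Cauchy–Schwarz inequality gives
$$\|d_k\|\lesssim y_k^Td_k/\|y_k\|\lesssim|e_{k-1}|+(h_k/\hat b_{k-1})^{1/2},$$
which proves (3.10).

*Step 3: summation.* Since $\nu\ge2$,
$$\mu_k\le\min\{\hat b_k,e_k^2\hat b_k^2\}\le|e_k|^{2/3}\hat b_k^{4/3}\lesssim c_k^2\Lambda^{4/3}.$$
By (2.5), $M=\sum(m_k+\mu_k)\lesssim\Lambda+\tau\Lambda^{4/3}$. By (2.3), $\sum h_k\lesssim\operatorname{tr}H_0+N$. Hölder's inequality and (3.2) give $N^3\lesssim\tau M\sum h_k$. Therefore
$$N\lesssim\operatorname{tr}H_0+\sqrt\tau\,\Lambda^{2/3}\lesssim\Lambda^{2/3}.$$
Summing (3.10), we obtain
$$\sum Y_k\lesssim\tau\Lambda+(\Lambda^{2/3}M)^{1/2}\lesssim\sqrt\tau\,\Lambda+\Lambda^{5/6}.$$
Apply (3.9) and (2.3) to every initial part of the run. They give $\Lambda\lesssim\Theta_0+\sqrt\tau\Lambda+\Lambda^{5/6}$, so $\Lambda\lesssim\Theta_0$ for small $\tau$. The bound on $N$ and (3.7) follow. □

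### 3.3. The number of iterations

The next lemma shows that a run cannot continue for long unless line search errors affect the update.

**Lemma 3.5.** *Consider $K$ consecutive steps of a run on which $\Theta_k\le\Lambda$. If these steps satisfy $\sum h_k\le4(1+1/\gamma)K$, and $\mu_k\le m_k/4$ for each of them, then $K\lesssim\ln^2\Lambda$.*

*Proof.* By (2.5),
$$R_{k+1}+\tfrac12m_k\hat g_k\hat g_k^T\preceq R_k+2u_ku_k^T. \tag{3.11}$$
Fix one of the iterates $x_i$. For $k\ge i$, put $r_k=x_{k+1}-x_i$ and $\Delta_k=f(x_i)-f(x_{k+1})\gtrsim c_k^2$. Strong convexity and $e_k^2\lesssim\Delta_k$ give $\|r_k\|^2\lesssim|\hat g_k^Tr_k|+\Delta_k$. Since $1/m_k\lesssim h_k\Delta_k$,
$$2(u_k^Tr_k)^2\le\tfrac14m_k(\hat g_k^Tr_k)^2+C(1+h_k)\Delta_k.$$
Evaluate (3.11) at $r_k$ and use $R_kr_k=R_kr_{k-1}$, with $r_{i-1}=0$. Dividing by the increasing numbers $\Delta_k$ and summing yields
$$\frac{r_j^TR_{j+1}r_j}{\Delta_j}+\sum_{k=i}^j\frac{m_k(\hat g_k^Tr_k)^2}{\Delta_k}\lesssim K. \tag{3.12}$$

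Suppose that $K/\ln^2\Lambda$ is large. At least half the indices have $h_k\lesssim1$, and hence $c_k^2\gtrsim1/m_k\gtrsim1/\Lambda$. So, for some $c>0$, there are $\gtrsim K/\ln\Lambda$ indices with
$$c\le c_k<2c,\qquad m_k\gtrsim c^{-2}.$$
Divide them, in order, into $2n+2$ groups, each of size $\gtrsim K/\ln\Lambda$.

Let $\xi_0$ be the first iterate. For $l=1,\dots,n+1$, we choose $j_l$ in group $2l$ so that $\xi_l=x_{j_l+1}$ and $\bar s_l=\xi_l-\xi_{l-1}$ satisfy
$$\|\bar s_l\|^2\gtrsim f(\xi_{l-1})-f(\xi_l)\gtrsim\frac{Kc^2}{\ln\Lambda},\qquad|g(\xi_l)^T\bar s_i|\lesssim c\sqrt{\ln\Lambda}\,\|\bar s_i\|\quad(1\le i\le l). \tag{3.13}$$

Assume the earlier choices are made. For $i<l$, (3.12) and (3.13) give $\bar s_i^TR_{j_i+1}\bar s_i\lesssim K\|\bar s_i\|^2$. Then (3.11) gives
$$\sum_{k>j_i}m_k(\hat g_k^T\bar s_i)^2/\|\bar s_i\|^2\lesssim K.$$
Add these inequalities to (3.12), based at $\xi_{l-1}$, and average over group $2l$. We find $j_l$ such that, with $\Delta=f(\xi_{l-1})-f(\xi_l)$,
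$$\frac{(\hat g_{j_l}^T\bar s_l)^2}{\Delta}+\sum_{i<l}\frac{(\hat g_{j_l}^T\bar s_i)^2}{\|\bar s_i\|^2}\lesssim c^2\ln\Lambda.$$
The steps of group $2l-1$ give $\Delta\gtrsim Kc^2/\ln\Lambda$. Since $\|\hat g_{j_l}-g(\xi_l)\|\lesssim c$, the Lipschitz condition gives
$$\Delta\lesssim c\sqrt{\Delta\ln\Lambda}+c\|\bar s_l\|+\|\bar s_l\|^2.$$
As $c^2\ln\Lambda/\Delta$ is small, we get $\Delta\lesssim\|\bar s_l\|^2$, and (3.13) follows.

Put $\bar y_l=g(\xi_l)-g(\xi_{l-1})$. The matrix with entries $\bar y_l^T\bar s_i/(\|\bar s_l\|\|\bar s_i\|)$ has order $n+1$ and rank at most $n$. Its entries are bounded by $L$, and its diagonal entries are at least $\gamma$. By (3.13), its entries with $l>i$ are $O(\ln\Lambda/\sqrt K)$. For large $K/\ln^2\Lambda$ it is therefore nonsingular, a contradiction. □

**Theorem 3.1.** *Let Assumption 3.1 hold, and let $0<\delta<\sigma<1$ and $\nu\ge2$.*

*(i) For every $x_0$ and $B_0\succ0$, Algorithm 1 stops at the minimizer or converges to it.*

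*(ii) There are $C$ and $p$, depending only on $n,\gamma,L,\delta,\sigma,\nu$, with the following property. If $I\preceq B_0\preceq\lambda I$, $\lambda\ge2$ and $0<\varepsilon\le1/2$, then $f(x_k)-f^*\le\varepsilon(f(x_0)-f^*)$ after at most*
$$C\varepsilon^{-p}\,\lambda^{2/(2+\nu)}\ln^{5/2}\lambda$$
*iterations. For $\nu=2$, this is $C\varepsilon^{-p}\sqrt\lambda\,\ln^{5/2}\lambda$.*

*Proof.* Put $k_0=0$, and let $k_{i+1}$ be the first index at which $f<(1-\tau)f(x_{k_i})$. By Lemma 3.4, this index exists unless $x_{k_i}$ is the minimizer. This proves (i).

Every step has $\Theta_{k+1}\lesssim\Theta_k$, by (2.3) and $\|V_k\|\le L/\gamma$. Lemma 3.4 therefore gives
$$\Lambda_i:=\max_{k\le k_i}\Theta_k\le C^i\Theta_0.$$

Let $K\asymp\ln^2\Lambda_i$ be an integer exceeding the bound of Lemma 3.5, and suppose that $k_i\ge\max(K,\operatorname{tr}H_0)$. The first $k_i$ steps contain at least $k_i/(2K)$ disjoint windows of $K$ steps. By (2.3), at most $k_i/(4K)$ windows violate the hypothesis on $\sum h_k$. At most $i$ windows contain a step ending at some $k_l$.

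Each remaining window lies in a run, so it contains a step with $\mu_k>m_k/4$. For that step, (3.2) gives
$$\frac1{Kc_k^2}\lesssim m_k\lesssim\mu_k\lesssim c_k^{2+2\nu}\Lambda_i^2,\qquad\text{so}\qquad c_k^2\gtrsim(K\Lambda_i^2)^{-1/(2+\nu)}.$$
Each run has $\sum c_k^2\lesssim1$. Hence, in all cases,
$$k_i\lesssim\operatorname{tr}H_0+iK(K\Lambda_i^2)^{1/(2+\nu)}\lesssim\operatorname{tr}H_0+i\,\Lambda_i^{2/(2+\nu)}\ln^{5/2}\Lambda_i. \tag{3.14}$$
Take $i=\lceil\tau^{-1}\ln(1/\varepsilon)\rceil$, and use $\operatorname{tr}H_0\le n$ and $\Theta_0\lesssim\lambda$. □

**Remark 3.1.** Exact line searches satisfy (3.1) with $\mu_k=0$. In the setting of (ii), the same proof gives $O(\ln^2(\lambda/\varepsilon)\ln(1/\varepsilon))$ iterations. This also holds for BFGS with exact searches, which generates the same points [11]. The dependence on $B_0$ is thus polylogarithmic, although the constant, unlike those of [9], is not explicit.

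**Theorem 3.2.** *Under the hypotheses of Theorem 3.1(i), suppose that the sequence is infinite and $f$ is $C^2$ near $x^*$. Then $f(x_k)-f^*=O(k^{-a})$ for every $a>0$.*

*If, in addition, $\nabla^2f$ is Hölder continuous near $x^*$ and $\delta<1/2$, then $\alpha_k=1$ is admissible for all large $k$. If it is taken whenever admissible, the convergence is Q-superlinear.*

*Proof.* The DFP update is invariant under linear changes of variables, and (3.1) persists with other constants. We may thus assume $\nabla^2f(0)=I$. Constants may now depend on $f$, $x_0$ and $B_0$.

Let $T_i=\max_{l\le i}\operatorname{tr}B_{k_l}$. Lemma 3.4, (2.3) and (3.14) give, for $i\ge1$,
$$\Lambda_i\lesssim T_i+k_i^{3/2}\lesssim T_i+i^{3/2}\Lambda_i^{9/10},\qquad\text{so}\qquad\Lambda_i\lesssim T_i+i^{15}.$$
The rescaled functions converge in $C^2$ on bounded sets to $\|x\|^2/2$. Hence $\varphi\to1/2$, and we may take $\omega\to0$ in (3.7). Also $\|V_k\|\to1$. It follows that
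$$T_{i+1}\le(1+o(1))T_i+o(\Lambda_i)+C\Lambda_i^{2/3}.$$
For each $\theta>0$, we get $T_{i+1}\le(1+\theta)T_i+C_\theta i^{15}$ for large $i$. Thus $\Lambda_i$ and $k_i$ are $e^{o(i)}$. Since $f(x_{k_i})\le(1-\tau)^if(x_0)$, the first claim follows.

The rest is the classical argument of Dennis and Moré [12]. If $\beta$ is the Hölder exponent, the numbers $\omega_k=\|x_k\|^\beta+\|x_{k+1}\|^\beta$ are now summable. Put $E_k=B_k-I$, and let $Q_k$ be the orthogonal projector onto $s_k^\perp$. Then
$$E_{k+1}=Q_kE_kQ_k+O\big(\omega_k(1+\|E_k\|)\big),\qquad\|Q_kE_kQ_k\|_F^2\le\|E_k\|_F^2-\frac{\|E_ks_k\|^2}{\|s_k\|^2}.$$
So $E_k$ is bounded and $\|E_ks_k\|/\|s_k\|\to0$. This gives $x_k+d_k=o(\|x_k\|)$.

For the unit step, $\eta_k\to0$ and $(f(x_k+d_k)-f(x_k))/g_k^Td_k\to1/2$. The cosines $c_k$, in the original variables, stay bounded away from zero. Hence (2.1) and (2.2) hold for large $k$. □

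## 4. Application to a quadratic test function

The following example adapts the setting of [8] to the scaled search. It shows that the exponent of $\lambda$ in Theorem 3.1 is sharp.

**Theorem 4.1.** *Let $f(x)=\|x\|^2/2$, $0<\delta<\sigma<1$ and $\nu\ge2$. For every sufficiently large $\lambda$, there are $x_0$, a matrix $I\preceq B_0\preceq\lambda I$, and admissible steplengths for which Algorithm 1 needs $\gtrsim\lambda^{2/(2+\nu)}$ iterations to halve $f$.*

*Proof.* Define $t>0$ by $\lambda t^2(2\lambda t)^\nu=\sigma$. Put $T=\lambda t\asymp\lambda^{1/(2+\nu)}$ and $\vartheta=\arctan t\le1/T$. Suppose that, for orthonormal vectors $u,v$ and some $\lambda_k\in[\lambda/2,\lambda]$,
$$B_k=I+(\lambda_k-1)vv^T,\qquad x_k=\|x_k\|(\cos\vartheta\,v-\sin\vartheta\,u).$$
We start in this form, with $\lambda_0=\lambda$ and $\|x_0\|=1$.

The direction of $d_k$ is $u'=\cos\beta\,u-\sin\beta\,v$, where $\tan\beta=1/(\lambda_kt)$. Hence
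$$\frac1{2T}\le c_k=\sin(\vartheta+\beta)\le\frac3T.$$
Put $v'=\cos\beta\,v+\sin\beta\,u$, and take the point $x_{k+1}=\|x_k\|\cos(\vartheta+\beta)(v'-tu')$ on the search ray. Then
$$0<\eta_k=\frac t{\tan(\vartheta+\beta)}\le\lambda t^2=\sigma(2T)^{-\nu}\le\sigma c_k^\nu,$$
which is (2.2). The decrease in $f$ is $\frac12(1+\eta_k)|g_k^Ts_k|$, so (2.1) holds for large $T$.

Since $y_k=s_k$, (1.2) gives $B_{k+1}=I+(\lambda_k-1)\cos^2\!\beta\;v'v'^T$. The form is therefore preserved, and
$$\lambda_{k+1}\ge(1-4/T^2)\lambda_k,\qquad f(x_{k+1})\ge(1-9/T^2)f(x_k).$$
For $k\le T^2/20$, we obtain $\lambda_k\ge\lambda/2$ and $f(x_k)>f(x_0)/2$. □

With $\nu=0$ and $\delta\le1/2$, the same construction gives order $\lambda$ iterations under the ordinary strong Wolfe conditions.

## 5. Conclusions

Applied to the normalized direction, the line search of [1] makes the unmodified DFP method globally convergent on strongly convex functions with Lipschitz gradient. Under the hypotheses of Theorem 3.2, it also accepts unit steps and gives superlinear convergence. At fixed dimension, problem constants and accuracy, the worst-case cost of an initial spectrum in $[1,\lambda]$ is $\sqrt\lambda$ iterations, up to a logarithmic factor.

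The bounds count iterations, not function evaluations. The constants are not explicit, and we do not claim that the factors $\varepsilon^{-p}$ and $\ln^{5/2}\lambda$ are necessary. Exponents $0<\nu<2$ are not covered by the convergence proof.

**Use of AI tools declaration.** This article was written by an AI system. No numerical experiments were performed.
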